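# The Exact Threshold for Top-k Consistency of Convex Ranking Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking method is top-k consistent if minimizing its surrogate loss recovers the most probable list of the first k objects. Earlier analysis gave sufficient conditions for this. We determine what is possible for all convex surrogate losses that do not depend on how the n objects are numbered. Say that a loss has order r if it assigns scores to r-tuples of objects. We give a necessary and sufficient condition on the probability space for a consistent loss of order r to exist. We then prove an exact threshold. For $r<k$ and $n\ge 2r+2$, a loss of order r can be consistent on all distributions whose best list has probability above $\alpha$ if and only if $\alpha\ge 2^{-r}$. For fixed $\alpha$, the least number of scores is $\Theta(n^r)$ with $r=\min\{k,\lceil\log_2(1/\alpha)\rceil\}$. The threshold is attained by an explicit listwise loss that is computable in polynomial time for fixed r, and a second loss approaches it with a polynomial excess risk bound. In contrast, losses that are sums over single objects, pairs or r-tuples cannot go below $\alpha=1/2$.

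## 1 Introduction

Users of a ranking system look mainly at its first few results. Xia, Liu and Li [18] modeled this by the top-k true loss, which is zero exactly when the first k positions are correct. They proved that a family of listwise surrogate losses is consistent with it when the probability space is order preserving. This assumption says that, for certain pairs of objects, putting the pair in the right order always makes a list more probable. They left the consistency of pointwise and pairwise losses as future work.

Later research showed that, for several ranking measures, convex losses with one score per object cannot be consistent on all distributions [6, 3]. For the top-k true loss, consistency on all distributions needs $n!/(n-k)!-1$ scores [15], which is prohibitive even for $k=10$. Some assumption on the distribution is therefore unavoidable.

The standard assumption that imposes no order structure is that one outcome has probability above $1/2$. It is used for max-margin losses [10, 12], and conditions at least as strong are used for polytope embeddings [13]. For a list of ten objects it is very demanding. Agarwal and Agarwal [1] weakened it to a gap between the two largest probabilities, by numbering the outcomes and estimating quantiles. Applied to lists, however, their loss depends on the arbitrary numbering of the objects, which a scoring function does not see.

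It has thus remained unclear how much noise a convex ranking method can tolerate, and at what cost. We answer this for losses that respect the symmetry between objects, grading them by the size r of the tuples they score.

- We characterize the probability spaces that admit a consistent loss of order r. A single loss serves all of them (Theorem 7).
- Order r handles every distribution whose best list has probability above $2^{-r}$, however the remaining mass is placed. This threshold is exact (Theorem 9).
- We determine the necessary number of scores up to a factor independent of n and k. The lower bound covers all symmetric score spaces, including those not built from tuples (Theorem 10).
- For fixed r, the threshold can be approached in polynomial time with a polynomial excess risk bound (Proposition 13).
- Pointwise and pairwise losses have threshold exactly $1/2$, even without convexity (Proposition 14). So a listwise loss on pairwise scores, which reaches $1/4$, goes beyond every pairwise loss.

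Section 2 recalls the top-k framework, and Section 3 extends it to higher-order scores. Section 4 contains the analysis and the constructions. Section 5 treats pointwise and pairwise losses, and Section 6 concludes.

## 2 Top-k ranking framework

We recall the setting of [18]. Let Y be the set of rankings of the objects $[n]=\{1,\dots,n\}$. For $y\in Y$, $y(t)$ is the object at position t and $y^{-1}(i)$ is the position of object i. The *top-k list* of y is $(y(1),\dots,y(k))$, and Z is the set of these lists. The top-k true loss of a prediction $z\in Z$ is zero if z is the top-k list of the ground truth, and one otherwise. Taking $k=n$ gives the permutation-level 0-1 loss.

Fix an input, and let p be the conditional distribution of the ground truth. Write $p(z)$ for the probability that its top-k list is z, and put $p^*=\max_z p(z)$. A list attaining $p^*$ is a *Bayes list*. The *regret* of predicting z is $p^*-p(z)$.

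A *probability space* is a set P of distributions on Y. Our main examples are

$$P_\alpha=\{p: p^*>\alpha\},\qquad 0<\alpha<1. \tag{1}$$

Membership in $P_\alpha$ says only that the best prediction is right with probability above $\alpha$. Ties and cyclic preferences are allowed.

## 3 Higher-order ranking framework

We first describe the surrogate losses, and then define consistency for them.

### 3.1 Scores of order r

A relabeling $\sigma\in S_n$ acts on rankings by $(\sigma y)(t)=\sigma(y(t))$. A *score space* is a finite-dimensional Euclidean space V on which $S_n$ acts orthogonally. The basic example is $T_r=\mathbb R^{[n]^r}$, which has one score for each tuple $a\in[n]^r$, with action $(\sigma g)_{\sigma a}=g_a$.

**Definition 1.** *A surrogate on V is a function $\phi:V\times Y\to[0,\infty)$ that is convex in its first argument and satisfies $\phi(\sigma g,\sigma y)=\phi(g,y)$ for all $\sigma$. It has order r, with c channels, if $V=T_r^c$. A link is any map $\psi:V\to Z$.*

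ListMLE and ListNet have order one and one channel, and their link is sorting. The symmetry requirement is the first condition in the definition of order sensitivity in [18].

Symmetry costs nothing if the objects are presented in random order and relabeling them only relabels the scores produced by the model. In that case every convex loss has the same risk as its average over relabelings, and this average is symmetric.

### 3.2 Consistency and calibration

Let $Q(p,g)=E_{y\sim p}\,\phi(g,y)$. A *minimizer for p* is a minimizer of $Q(p,\cdot)$. A *minimizing sequence for p* is a sequence $g_t$ with $Q(p,g_t)\to\inf_g Q(p,g)$.

**Definition 2.** *The pair $(\phi,\psi)$ is consistent on P if every $p\in P$ has a minimizer and $\psi$ maps every such minimizer to a Bayes list of p. It is calibrated on P if, for every $p\in P$ and every minimizing sequence, $\psi(g_t)$ is a Bayes list for all large t. Its limiting regret is the supremum of $\limsup_t\,(p^*-p(\psi(g_t)))$ over all distributions p and their minimizing sequences.*

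The first notion follows [18]. The second also controls approximate minimizers, as in [15]. Our lower bounds exclude each of the two, and our explicit losses satisfy both.

## 4 Theoretical analysis

We first characterize consistency at a given order. Next we derive the dependence on the order. Finally we construct losses that meet the bounds.

### 4.1 Statistical consistency

Let H be a subgroup of $S_n$. A map $G:Y\to V$ is *H-equivariant* if $G(hy)=hG(y)$ for all $h\in H$.

**Definition 3.** *Given a subgroup H and an H-invariant distribution $\bar p$, the corresponding cell of V is*

$$\{q: E_qG=E_{\bar p}\,G\ \text{ for every H-equivariant } G:Y\to V\}.$$

*An r-cell is a cell of $T_r$, or equivalently of any $T_r^c$.*

The H-equivariant maps into $T_r$ are those for which $G(y)_a$ is a function of the orbit $Hy$ and the positions $y^{-1}(a_1),\dots,y^{-1}(a_r)$. So q belongs to the r-cell when, within each H-orbit, it places any r objects as $\bar p$ does.

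No surrogate can separate the members of a cell. The proof combines symmetry with the subgradient argument used for dimension bounds in [15, 7].

**Proposition 4.** *Let $\phi$ be a surrogate on V and let B be a cell of V. The members of B have a common minimizing sequence. If one of them has a minimizer, they have a common minimizer. Hence, if $(\phi,\psi)$ is consistent or calibrated on P, the members of $P\cap B$ share a Bayes list.*

*Proof.* For $\delta>0$, let $g_\delta$ minimize $Q(\bar p,g)+\delta\|g\|^2/2$. It is unique, so it is fixed by H. There are subgradients $s_y\in\partial\phi(g_\delta,y)$ with $E_{\bar p}\,s_y=-\delta g_\delta$. Put

$$G(y)=\frac1{|H|}\sum_{h\in H}h^{-1}s_{hy}.$$

By symmetry, each summand lies in $\partial\phi(g_\delta,y)$, and hence so does $G(y)$. The map G is H-equivariant and $E_{\bar p}\,G=-\delta g_\delta$. Therefore $E_qG=-\delta g_\delta$ for every $q\in B$. This means that $g_\delta$ minimizes $Q(q,g)+\delta\|g\|^2/2$.

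Letting $\delta\to0$ gives a common minimizing sequence. If some $q\in B$ has a minimizer $g^*$, then $\|g_\delta\|\le\|g^*\|$, and any cluster point is a common minimizer.

For the last assertion, take the image under $\psi$ of the common minimizer, or a list predicted infinitely often along the common sequence. □

To prove a converse, we let one block of scores choose which statistics a second block estimates. The next proposition does this within one convex loss. It uses the known fact that a Lipschitz convex function of a smooth map is weakly convex [5].

Let $\rho$ be the coordinatewise Huber function,

$$\rho(x)=\max_{\|s\|_\infty\le2}\big(\langle s,x\rangle-\|s\|^2/2\big).$$

It is nonnegative, and equals $\|x\|^2/2$ when $\|x\|_\infty\le2$. Its gradient is x with each coordinate clipped to $[-2,2]$.

**Proposition 5.** *Let U and W be score spaces of order r, and let $\phi_0$ be a differentiable surrogate on U. Let $F:U\times Y\to W$ be twice continuously differentiable in u, with $\|F\|_\infty\le1$ and $F(\sigma u,\sigma y)=\sigma F(u,y)$. Let $\epsilon>0$ and $\lambda\ge0$. Suppose that*

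$$u\mapsto\phi_0(u,y)-\epsilon\langle s,F(u,y)\rangle \tag{2}$$

*is $\lambda$-strongly convex for all y and all $\|s\|_\infty\le2$. Then*

$$\phi((u,v),y)=\phi_0(u,y)+\epsilon\rho(v-F(u,y))+\epsilon\|v\|^2/2 \tag{3}$$

*is a differentiable, $\min(\lambda,\epsilon)$-strongly convex surrogate of order r. Every minimizer $(u,v)$ for p satisfies*

$$2v=E_pF(u,y). \tag{4}$$

*Proof.* Substituting the definition of $\rho$ expresses (3) as a maximum over s of $\min(\lambda,\epsilon)$-strongly convex functions. Symmetry and differentiability are immediate.

For fixed u, the expected loss is strictly convex in v. At $v=E_pF/2$ we have $\|v-F\|_\infty\le3/2$. So the gradient in v at this point is $\epsilon(2v-E_pF)=0$. □

Repeating this step separates all distributions that Proposition 4 allows to be separated.

**Proposition 6.** *There is a strongly convex surrogate $\phi^*$ of order r such that, for every g, the distributions with minimizer g lie in one r-cell.*

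*Proof.* Let $\mathrm{Stab}(g)$ be the subgroup fixing g. Say that a differentiable, strongly convex surrogate of order r has property $A_j$ if the assertion holds for all g with $|\mathrm{Stab}(g)|>j$. The loss $\|u\|^2/2$ on $T_r$ has $A_{n!}$ vacuously. It suffices to turn a surrogate $\phi_0$ on U with $A_j$, $j\ge1$, into one with $A_{j-1}$.

Let f range over a basis of the maps $U\times Y\to T_r$ that are polynomial in u of degree less than $n!$. Put

$$F^f(u,y)=\sum_{\sigma\in S_n}\sigma^{-1}f(\sigma u,\sigma y).$$

Then $F^f(\sigma u,\sigma y)=\sigma F^f(u,y)$.

We claim that, for every $u_0$, every $\mathrm{Stab}(u_0)$-equivariant $G:Y\to T_r$ is a linear combination of the maps $F^f(u_0,\cdot)$. Choose a polynomial $\pi$ of degree less than $n!$ that is one at $u_0$ and zero on the rest of its orbit. For $f=\pi(u)G(y)$, the sum above equals $|\mathrm{Stab}(u_0)|\,G(y)$ at $u_0$. The claim follows by linearity in f.

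For a subgroup J, let $U^J$ be its fixed subspace, and set

$$\gamma(u)=e^{-\|u\|^2}\prod_{J:\,|J|>j}\mathrm{dist}(u,U^J)^2.$$

This function is invariant, and vanishes exactly when $|\mathrm{Stab}(u)|>j$. Let F have the channels $c\,\gamma F^f$. Its coordinates are polynomials times a Gaussian, so they and their derivatives are bounded. For small $c,\epsilon>0$, Proposition 5 gives a differentiable, strongly convex surrogate $\phi$.

Let $g=(u,v)$ have stabilizer H with $|H|\ge j$, and consider the distributions q with minimizer g. Since $H\subseteq\mathrm{Stab}(u)$, there are two cases.

If $|\mathrm{Stab}(u)|>j$, then $F(u,\cdot)=0$, and $v=0$ by (4). Since $\nabla\rho(0)=0$, stationarity in u shows that u is the minimizer for q under $\phi_0$. Property $A_j$ puts all these q in one cell.

Otherwise $\mathrm{Stab}(u)=H$ and $\gamma(u)>0$. By the claim, each H-equivariant G is a linear combination of the channels of $F(u,\cdot)$. By (4), $E_qG$ is the same combination of the channels of $2v$. It is therefore independent of q and fixed by H. Taking $\bar p$ to be the H-average of one such q gives a cell containing all of them. □

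We can now state the characterization.

**Theorem 7.** *For every probability space P, the following are equivalent.*

1. *Some surrogate of order r is consistent on P with some link.*
2. *In every r-cell, the members of P share a Bayes list.*
3. *The surrogate $\phi^*$ is consistent on P with some link.*

*If P is compact and its members have unique Bayes lists, the equivalence also holds with "calibrated" in place of "consistent".*

*Proof.* Clearly 3 implies 1, and Proposition 4 shows that 1 implies 2.

Assume 2. By Proposition 6, the members of P with minimizer g share a Bayes list. Taking it as $\psi(g)$ proves 3.

For calibration, note that by strong convexity the minimizer depends continuously on p, and minimizing sequences converge to it. For each z, the minimizers of the members of P with Bayes list z form a compact set. These sets are disjoint, by 2 and uniqueness. The link that selects the nearest set is calibrated. □

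The proof uses nothing about the true loss except that it has finitely many possible predictions. So the same $\phi^*$ and the same condition apply to every true loss on rankings. The surrogate $\phi^*$ has an enormous number of channels; Section 4.3 gives small surrogates for the top-k true loss.

### 4.2 Consistency with respect to r

We now find cells whose members disagree on the Bayes list. Let $1\le d\le k$, and let $h_1,\dots,h_d$ be involutions that move disjoint sets of objects. Choose a ranking $y_0$ that has, at each position $i\le d$, an object moved by $h_i$. Put

$$y_x=h_1^{x_1}\cdots h_d^{x_d}\,y_0,\qquad x\in\{0,1\}^d. \tag{5}$$

These $2^d$ rankings have distinct top-k lists. Let $p_0$ and $p_1$ be uniform on the $y_x$ with $\sum_i x_i$ even and odd, respectively. Both have $p^*=2^{1-d}$, and every list has probability zero under at least one of them.

**Proposition 8.** *If the operator $\Pi=\prod_{i=1}^d(1-h_i)$ is zero on V, then $p_0$ and $p_1$ lie in one cell of V.*

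*Proof.* Let H be generated by the $h_i$, and let $\bar p=(p_0+p_1)/2$. For every H-equivariant G,

$$E_{p_0}G-E_{p_1}G=2^{1-d}\,\Pi\,G(y_0)=0.\qquad\square$$

For example, take $n=4$, $k=2$, $h_1=(1\,3)$ and $h_2=(2\,4)$. Then $p_0$ is uniform on the lists $(1,2),(3,4)$, and $p_1$ is uniform on $(3,2),(1,4)$. Scores for pairs tell these distributions apart. No surrogate of order one can, however many channels it has.

The following is our main theorem. Its positive half uses the loss constructed in Section 4.3.1.

**Theorem 9.** *Let $1\le r<k$ and $n\ge2r+2$. There is a surrogate of order r that is consistent on $P_\alpha$ with some link if and only if*

$$\alpha\ge2^{-r}.$$

*The same holds for calibration. The smallest limiting regret at order r is exactly $2^{-r}$.*

*Proof.* Take $d=r+1$ disjoint transpositions in (5). Every r-tuple is fixed by at least one of them. Since they commute, $\Pi=0$ on $T_r$.

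By Proposition 8, $p_0$ and $p_1$ lie in one r-cell. They share no Bayes list, and they belong to $P_\alpha$ when $\alpha<2^{-r}$. Proposition 4 therefore excludes both consistency and calibration for such $\alpha$. Some list is predicted infinitely often along their common minimizing sequence. This list has regret $2^{-r}$ under $p_0$ or $p_1$.

Conversely, Proposition 12 gives a surrogate of order r that is consistent and calibrated on $P_{2^{-r}}$. Outside this set, every prediction has regret at most $p^*\le2^{-r}$. □

The distributions in this proof have tied Bayes lists, but forbidding ties gains at most a factor of two. Suppose $k\ge r+2$ and $n\ge2r+4$. Take $d=r+2$ transpositions and put

$$q(y_x)=2^{-d}\Big(1+\frac1{d+1}\sum_{S\subseteq[d],\ |S|\ge d-1}(-1)^{\sum_{i\in S}x_i}\Big).$$

The unique Bayes list of q has probability $2^{-r-1}$. Each operator $\prod_{i\in S}(1-h_i)$ with $|S|\ge r+1$ vanishes on $T_r$. So the calculation in Proposition 8 puts q and its relabeling by $h_1$ in one r-cell, although their Bayes lists differ.

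Next we show that no other symmetric arrangement of scores is substantially cheaper than tuples.

**Theorem 10.** *Let $0<\alpha<1$, $r=\min\{k,\lceil\log_2(1/\alpha)\rceil\}$ and $n\ge4r$. Let $d_{\min}$ be the least dimension of a score space carrying a surrogate that is consistent on $P_\alpha$ with some link. Then*

$$\binom{\lfloor n/4\rfloor}{r}\le d_{\min}\le2^{r+1}n^r.$$

*The same holds for calibration.*

*Proof.* If $r<k$, then $2^{-r}\le\alpha$, and Proposition 12 gives the upper bound. If $r=k$, use the squared distance in $T_k$ to the indicator of the top-k list, and predict the list with the largest score.

For the lower bound, form $\nu=\lfloor n/4\rfloor$ disjoint blocks of four objects. On each block, the identity and the three double transpositions form a Klein four-group. Let $\mathcal K$ be the product of these groups. In (5), take $d=r$, with $h_i$ a double transposition of block i.

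Since $2^{1-r}>\alpha$, both $p_0$ and $p_1$ belong to $P_\alpha$. Propositions 4 and 8 force $\Pi\ne0$ on V.

The elements of $\mathcal K$ commute and square to the identity, so V has a basis of common eigenvectors. One of them is not killed by $\Pi$, and thus has eigenvalue $-1$ under each of $h_1,\dots,h_r$. Its character is nontrivial on w blocks, for some $w\ge r$.

Relabelings can permute the blocks, and can permute transitively the three nontrivial characters within each block. Hence every character that is nontrivial on exactly w blocks occurs in V. Therefore

$$\dim V\ge3^w\binom\nu w\ge\binom wr\binom\nu w=\binom\nu r\binom{\nu-r}{w-r}\ge\binom\nu r.\qquad\square$$

Thus, until the order reaches k, each halving of $\alpha$ costs one more power of n. For fixed $\alpha$ the cost is polynomial uniformly in k, even for the permutation-level loss.

### 4.3 Consistent surrogate loss functions

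Both losses below have the form (3). The first block of scores identifies a set of candidate lists that contains every sufficiently probable list. The second block estimates marginals after all other lists have been discarded.

The following interpolation fact shows that these marginals determine the probabilities of the candidates. Its proof is the standard monomial argument from VC theory [16, 2]. Recovery from low-order marginals is also studied in [9, 8], where the whole distribution is sparse. Here the distribution may have full support.

**Proposition 11.** *Let $C\subset\mathbb R^n$ be finite. Suppose that, for every $a\in[n]^r$, the vector $x_a=(x_{a_1},\dots,x_{a_r})$ takes fewer than $2^r$ values on C. If $f:C\to\mathbb R$ sums to zero on every set $\{x\in C:x_a=t\}$, then $f=0$. Moreover, $|C|<2^rn^r$.*

*Proof.* Order the monomials by degree and then lexicographically. Call a monomial standard if, as a function on C, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on C. Every divisor of a standard monomial is standard, since a relation for the divisor could be multiplied by the remaining factor.

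Suppose a standard monomial involves r distinct variables. Then the $2^r$ square-free monomials in these variables are linearly independent on C. This is impossible, because they are functions of a vector taking fewer than $2^r$ values.

Thus f is a combination of monomials that each involve fewer than r variables. By hypothesis it is orthogonal to each of them, so $f=0$. The hypothesis consists of fewer than $2^rn^r$ nontrivial linear equations, which gives the bound on $|C|$. □

We apply this to position vectors. For $z\in Z$, let $x(z)\in[k+1]^n$ record the position of each object, with $k+1$ for objects outside the list. This vector determines z. Our losses depend on the ground truth only through its top-k list, so we write z in place of y.

#### 4.3.1 Quantile loss

The first block estimates quantiles, following the idea of [1], but does so separately for each tuple.

Fix a numbering of $[k+1]^r$ by distinct integers, and let $c_a(z)$ be the number of $x(z)_a$. Then $c_{\sigma a}(\sigma z)=c_a(z)$. Put $m=2^r-1$, $N=mn^r$ and $\tau_j=j2^{-r}$ for $j\in[m]$.

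Let $\ell_j$ be the convex function with minimum zero and derivative

$$\ell_j'(t)=\min\{1,\max\{0,t+\tfrac12\}\}-\tau_j,$$

and let $b(t)=\max\{0,1-4t^2\}^3$. For $u\in T_r^m$, define

$$\begin{aligned}
\phi_0(u,z)&=\sum_{a,j}\ell_j(u_{aj}-c_a(z)),\\
w(u,z)&=\prod_a\frac1m\sum_j b(u_{aj}-c_a(z)),\\
F(u,z)_{aj}&=w(u,z)\,b(u_{aj}-c_a(z)).
\end{aligned} \tag{6}$$

The *quantile loss* is (3) with these functions and $\epsilon=1/(256N^2)$.

To define the link, put

$$\beta(u,z)=\min_a\max_j\max\{0,\tfrac12-|u_{aj}-c_a(z)|\}.$$

The candidate set is $C(u)=\{z:w(u,z)>0\}=\{z:\beta(u,z)>0\}$. Given $(u,v)$, solve the linear program

$$\min_{q\in[0,1]^{C(u)}}\Big\|2v-\sum_{z\in C(u)}q_zF(u,z)\Big\|_\infty. \tag{7}$$

Predict a candidate that maximizes $\min\{q_z,\,2^{-r}+4\beta(u,z)\}$. If there is no candidate, predict any list.

**Proposition 12.** *The quantile loss is a surrogate of order r with $2(2^r-1)$ channels. With the above link, it is consistent and calibrated on $P_{2^{-r}}$. For fixed r, the loss, its gradient and the link are computable in polynomial time.*

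*Proof.* 1) *Convexity.* Use single indices $i,l,l'$ for pairs $(a,j)$, and write $c_l=c_a$ when $l=(a,j)$.

The function b is twice continuously differentiable, with $0\le b\le1$, $|b'|\le4$ and $|b''|\le24$. As a polynomial in the N values of b, each $F_i$ has first partial derivatives in $[0,2]$ and second partial derivatives in $[0,3]$. Hence, with respect to u,

$$|\partial_lF_i|\le8,\qquad|\partial_l\partial_{l'}F_i|\le96. \tag{8}$$

Let $I=\{l:|u_l-c_l(z)|<1/2\}$. Since $b'$ and $b''$ vanish outside $(-1/2,1/2)$, the Hessian of $F_i$ is supported on $I\times I$. On exactly these coordinates, $\phi_0$ has second derivative one.

Along a line with direction $\xi$, the function (2) is continuously differentiable. Except at finitely many points, its second derivative is at least

$$\sum_{l\in I}\xi_l^2-192N\epsilon\Big(\sum_{l\in I}|\xi_l|\Big)^2\ge(1-192N^2\epsilon)\sum_{l\in I}\xi_l^2\ge0.$$

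So Proposition 5 applies with $\lambda=0$. The loss tends to infinity with $\|(u,v)\|$. Therefore minimizers exist and minimizing sequences are bounded.

2) *Probable lists are candidates.* We show that every minimizer $(u,v)$ for p satisfies

$$p(z)\le2^{-r}+4\beta(u,z)\qquad\text{for all }z. \tag{9}$$

Suppose $p(z)=2^{-r}+\eta$ with $\eta>0$. Fix a, put $c=c_a(z)$, and let X be the value of $c_a$ on a list drawn from p. Since $\Pr(X=c)\ge2^{-r}+\eta$, some $j\in[m]$ satisfies

$$\Pr(X<c)+\eta/2\le\tau_j\le\Pr(X\le c)-\eta/2.$$

Consider the derivative of Q in $u_{aj}$, with all other coordinates fixed. It is nondecreasing. By (8), it is Lipschitz with constant $1+\epsilon N(64+2\cdot96)\le2$.

At half-integers only $\phi_0$ contributes to this derivative, because $b'$ vanishes there. Its values at $c-1/2$ and $c+1/2$ are therefore

$$\Pr(X<c)-\tau_j\le-\eta/2\qquad\text{and}\qquad\Pr(X\le c)-\tau_j\ge\eta/2.$$

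It vanishes at $u_{aj}$, so $|u_{aj}-c|\le1/2-\eta/4$. As a was arbitrary, (9) follows.

3) *The vectors $F(u,z)$, $z\in C(u)$, are linearly independent.* Each $u_{aj}$ is at distance less than $1/2$ from at most one integer. So $c_a$ takes at most $m<2^r$ values on $C(u)$.

Suppose $\sum_{z\in C(u)}\lambda_zF(u,z)=0$, and put $f(z)=\lambda_zw(u,z)$. For each value c taken by $c_a$ on $C(u)$, choose j with $b(u_{aj}-c)>0$. Coordinate $(a,j)$ of the relation reads

$$b(u_{aj}-c)\sum_{z\in C(u):\,c_a(z)=c}f(z)=0.$$

Proposition 11 gives $f=0$, so all $\lambda_z$ are zero.

4) *Calibration.* Let $p^*>2^{-r}$. Suppose a minimizing sequence $(u_t,v_t)$ is linked incorrectly infinitely often. Pass to an incorrectly linked subsequence along which $(u_t,v_t)$ converges to a minimizer $(u,v)$. We may also assume that the solutions $q^t$ of (7), extended by zero to Z, converge to some q.

The restriction of p to $C(u_t)$ is feasible in (7). Its objective value is $\|2v_t-E_pF(u_t,z)\|_\infty$, which tends to zero by (4). Hence

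$$\sum_zq_zF(u,z)=2v=\sum_zp(z)F(u,z).$$

By step 3, $q_z=p(z)$ for $z\in C(u)$.

Now consider $\min\{q^t_z,\,2^{-r}+4\beta(u_t,z)\}$. For $z\in C(u)$ it tends to $p(z)$, by (9). For $z\notin C(u)$ its limit is at most $2^{-r}<p^*$. By (9), every Bayes list belongs to $C(u)$, and hence to $C(u_t)$ for large t. So the link eventually selects a Bayes list, a contradiction. Applying calibration to constant sequences gives consistency.

5) *Computation.* The loss and its gradient are explicit. To enumerate $C(u)$, assign positions in $[k+1]$ to the objects one at a time. Keep a partial assignment only if, for each tuple a of assigned objects, the number of its position vector is at distance less than $1/2$ from some $u_{aj}$. By Proposition 11, fewer than $2^rn^r$ assignments survive each round. At the end, discard those that are not lists. The program (7) then has polynomial size. □

#### 4.3.2 Squared loss

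A calibrated loss is of little use if it must be optimized to exponentially small error, as stressed in [14]. We avoid this at the same order by allowing more channels and a slack $\eta\in(0,1)$ in the threshold.

Let $\Phi(z)_{a,t}$ be the indicator of $x(z)_a=t$, for $a\in[n]^r$ and $t\in[k+1]^r$. This vector has $D=n^r(k+1)^r$ coordinates. Take $\phi_0(u,z)=\|u-\Phi(z)\|^2/2$, and put

$$L=D+1,\qquad\Delta=\frac{\eta}{8L},\qquad\theta_l=2^{-r}+4l\Delta\quad(l\in[L]).$$

Fix a twice continuously differentiable, piecewise polynomial $\kappa:\mathbb R\to[0,1]$ that is zero on $[-1,1]$ and one outside $(-2,2)$. Let

$$\gamma_l(u)=\prod_{a,t}\kappa\big((u_{a,t}-\theta_l)/\Delta\big).$$

The $D+1$ intervals $(\theta_l-2\Delta,\theta_l+2\Delta)$ are disjoint. So for every u, one of them contains no coordinate of u, and the corresponding $\gamma_l(u)$ equals one.

If some a has $2^r$ or more coordinates $u_{a,t}>\theta_l$, let $C_l(u)$ be empty. Otherwise let

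$$C_l(u)=\{z:u_{a,x(z)_a}>\theta_l\ \text{ for all }a\}.$$

By Proposition 11, the matrix A with columns $\Phi(z)$, $z\in C_l(u)$, has full column rank. Let $e_l(u,z)$ be column z of $A(A^\top A)^{-1/2}$. These columns are orthonormal. For $z\notin C_l(u)$, put $e_l(u,z)=0$. Define

$$F(u,z)=\big(\gamma_l(u)\,e_l(u,z)\big)_{l\in[L]}.$$

The *squared loss* is (3) with these functions and $v=(v_1,\dots,v_L)$. Its link takes the first l with $\gamma_l(u)=1$, and predicts a list in $C_l(u)$ that maximizes $\langle v_l,e_l(u,z)\rangle$. If $C_l(u)$ is empty, it predicts any list.

**Proposition 13.** *There are $\epsilon$ and K, with $1/\epsilon$ and K bounded by a fixed polynomial in $D/\eta$, for which the following holds. The squared loss is an $\epsilon$-strongly convex surrogate of order r with a 2-Lipschitz gradient. Whenever $p^*\ge2^{-r}+\eta$, every g satisfies*

$$p^*-p(\psi(g))\le K\sqrt{Q(p,g)-\min Q(p,\cdot)}. \tag{10}$$

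*Proof.* Relabeling permutes the rows and columns of A, and permutes those of $A(A^\top A)^{-1/2}$ in the same way. Hence $F(\sigma u,\sigma z)=\sigma F(u,z)$.

The vector $e_l(u,z)$ is locally constant unless some coordinate of u equals $\theta_l$, and $\gamma_l$ vanishes near such points. So F is twice continuously differentiable, with first and second partial derivatives $O(\Delta^{-2})$.

Choose $\Lambda\ge1/\Delta$, polynomial in $D/\eta$, that bounds both the Lipschitz constant of F and the Hessian norm of $\langle s,F\rangle$ for $\|s\|_\infty\le2$. Set $\epsilon=1/(8L\Lambda^2)$. Proposition 5 applies with $\lambda=1/2$. The gradient of the loss has Lipschitz constant at most $1+\epsilon(4\Lambda^2+\Lambda+1)\le2$.

Let $g^*=(u^*,v^*)$ be the minimizer for p, and let $\mu=E_p\Phi$. Comparing $g^*$ with $(\mu,0)$ and using $\|F\|^2\le L$ gives

$$\|u^*-\mu\|^2\le\epsilon L\le\Delta^2.$$

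Let $g=(u,v)$ and $\delta=\|g-g^*\|$. If $\delta>\Delta$, the regret is at most $1\le\Lambda\delta$.

Otherwise $\|u-\mu\|_\infty\le2\Delta$. Let l be the index chosen by the link. If $u_{a,t}>\theta_l$, then $\mu_{a,t}>2^{-r}$. Since $\sum_t\mu_{a,t}=1$, this happens for fewer than $2^r$ values of t. Also, every Bayes list z has

$$u_{a,x(z)_a}\ge2^{-r}+\eta-2\Delta>\theta_l\qquad\text{for all }a.$$

So every Bayes list is in $C_l(u)$.

By (4), $\|2v-E_pF(u,z)\|\le(2+\Lambda)\delta\le3\Lambda\delta$. Since $\gamma_l(u)=1$, orthonormality gives

$$|2\langle v_l,e_l(u,z)\rangle-p(z)|\le3\Lambda\delta\qquad\text{for all }z\in C_l(u).$$

The regret is therefore at most $6\Lambda\delta$. Strong convexity gives $\delta^2\le2(Q(p,g)-Q(p,g^*))/\epsilon$, so (10) holds with $K=6\Lambda\sqrt{2/\epsilon}$. □

The candidate sets can be enumerated as in Proposition 12, and A is an integer matrix of polynomial size. For fixed r and $\eta$, the loss and the scores used by its link can thus be evaluated to any prescribed precision in polynomial time.

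Averaging (10) over inputs and applying Jensen's inequality gives a bound for every data distribution. Let $\mathcal E_\phi$ be the excess surrogate risk of a scoring function over the best measurable one, and let $\mathcal E_k$ be the excess top-k risk of its predictions. Then

$$\mathcal E_k\le K\sqrt{\mathcal E_\phi}+(2^{-r}+\eta)\Pr\big(p^*<2^{-r}+\eta\big), \tag{11}$$

where the probability is over the input.

## 5 Comparison with pointwise and pairwise losses

The losses above score only r-tuples, but they inspect the whole top-k list to decide whether it is a candidate. We now show that a listwise dependence of this kind is necessary.

Call a nonnegative loss *r-wise* if it has the form

$$\phi(g,y)=\sum_{a\in[n]^r}\phi_a\big(g,\,y^{-1}(a_1),\dots,y^{-1}(a_r)\big). \tag{12}$$

Here g may range over any set, and we require neither convexity nor symmetry. Regression on positions is 1-wise. The losses of Ranking SVM, RankBoost and RankNet are 2-wise.

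A barrier at $1/2$ is known for prediction from single-label marginals in multi-label classification [4]. In our setting it persists for every r-wise loss.

**Proposition 14.** *Let $1\le r<k$ and $n\ge2r+2$.*

1. *An r-wise loss can be consistent, or calibrated, on $P_\alpha$ if and only if $\alpha\ge1/2$.*
2. *If $M\ge2$ is an integer and $\min\{k,n/2\}\ge r^2M+1$, then every r-wise loss, with any link, has limiting regret at least $1/2-4/M$.*

*Proof.* Use (5) with transpositions. The positions of r objects depend on at most r bits of x. So two distributions of x with the same r-bit marginals give the same expected loss at every g.

1) Take $d=r+1$. Then $p_0$ and $p_1$ have the same r-bit marginals. Choose y in the support of $p_0$ and $y'$ in the support of $p_1$. For $i=0,1$, let $q_i$ put mass $1/2-\delta$ on each of y and $y'$, and spread the remaining $2\delta$ according to $p_i$.

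The two distributions have the same expected loss, but their unique Bayes lists differ. If $\alpha<1/2$, both belong to $P_\alpha$ for small $\delta>0$. This proves necessity.

For sufficiency, use $\sum_i|g_i-\min\{y^{-1}(i),k+1\}|$ and sort the scores in increasing order. If $p(z)>1/2$, then $x(z)$ is the unique coordinatewise median. Every minimizing sequence converges to it, and sorting eventually returns z.

2) We use a variant of Špalek's dual polynomial for the OR function [17]. Let $T=\{0,1\}\cup\{j^2M:j\in[r]\}$, and put

$$\lambda_t=c\prod_{s\in T\setminus\{t\}}(t-s)^{-1}\qquad(t\in T),$$

with c chosen so that $\lambda_0=1$. These are divided-difference weights on $r+2$ nodes. So $\sum_t\lambda_t\pi(t)=0$ for every polynomial $\pi$ of degree at most r. We have $\lambda_1<0$, and direct calculation gives

$$|\lambda_{j^2M}|=\frac{2(r!)^2}{(r-j)!\,(r+j)!\,(j^2M-1)}\le\frac4{j^2M}.$$

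The positive weights therefore sum to at most $1+7/M$.

Spread each $\lambda_t$ uniformly over the vectors of Hamming weight t in $\{0,1\}^{r^2M}$. Normalize the positive and negative parts, which have equal mass, to distributions $\mu_+$ and $\mu_-$. The average of a function of r bits over the vectors of weight t is a polynomial in t of degree at most r [11]. Hence $\mu_+$ and $\mu_-$ have the same r-bit marginals. Their supports are disjoint, and $\mu_+(0)\ge1-7/M$.

Now take $d=r^2M+1$, and let the first bit be uniform. Under q, draw the other bits from $\mu_+$ if the first bit is zero and from $\mu_-$ otherwise. Under $q'$, exchange these roles.

Then q and $q'$ have the same r-bit marginals and disjoint supports. Each has a list of probability at least $1/2-4/M$. A list predicted infinitely often along a common minimizing sequence has probability zero under one of them. □

On long lists, the limiting regret of every pairwise loss is thus at least $1/2-o(1)$. The quantile loss with six scores per ordered pair has limiting regret $1/4$. For any fixed r, the comparison is $1/2-o(1)$ against $2^{-r}$.

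## 6 Conclusion

We have characterized the probability spaces on which a symmetric convex ranking loss of a given order can be consistent. For the top-k true loss with $r<k$ and $n\ge2r+2$, the threshold at order r is exactly $2^{-r}$, and reaching it takes $\Theta(n^r)$ scores for fixed r. Explicit listwise losses attain the threshold, while sums of pointwise or pairwise terms stop at $1/2$.

Two questions remain. (1) The constant in (11) is polynomial for fixed r but large, and we have not tested the losses empirically. Its optimal size is open. (2) As in [18], the analysis allows the scoring function to approach the conditional minimizer at every input. It would be useful to know how much of the advantage of higher order survives for restricted model classes.
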